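\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage[left=3cm, right=3cm, bottom=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}

\title[Energy decay of gradient flows in Banach spaces]{A dichotomy for the energy decay of gradient flows of convex functions in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the excess energy $g(t)=f(x_t)-\inf f$ along gradient flows in a Banach space $X$, where $f$ is convex and coercive with a unique minimizer. The bound $g(t)=O(1/t)$ always holds. In Hilbert spaces it is never attained, since $g$ is integrable. We determine all Banach spaces in which it is attained. Let $s_\infty(X)$ be the infimum of the Fitzpatrick--Reznick skewness over the closed subspaces of finite codimension.
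\begin{enumerate}
\item If $s_\infty(X)=0$, then $\int_0^T g(t)\dt=o(\log T)$, and hence $\liminf_{t\to\infty}t\,g(t)=0$.
\item If $s_\infty(X)>0$, then one trajectory of one function satisfies $g(t)\geq c/(1+t)$ for all $t$.
\item The second case includes all infinite-dimensional $L^p$-spaces with $p\neq2$, and an open and dense set of equivalent norms on every infinite-dimensional space.
\end{enumerate}
In reflexive, strictly convex spaces, we also obtain the lower bound for gradient descent with any fixed step size on a convex function with Lipschitz-continuous derivative.
\end{abstract}

\maketitle

\section{Introduction}

This note concerns the excess energy $g(t)=f(x_t)-\inf f$ along a gradient flow of a convex function $f$ which has a minimizer. The textbook estimate is $g(t)=O(1/t)$. Siegel and Wojtowytsch \cite{SW} showed that no trajectory in a Hilbert space attains this rate. The sharp law in infinite dimension is that $g$ is integrable, and in Euclidean spaces of finite dimension even $\sqrt{-g'}$ is integrable. Their slowest trajectories live in $L^2$. We ask what happens in $L^p$, and more generally:
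\begin{quote}
\emph{In which Banach spaces does a fixed trajectory of a fixed convex function attain the rate $1/t$?}
\end{quote}
Two unrelated mechanisms can prevent this. One is an inner product. The other is compactness, which gives the rate $o(1/t)$ for bounded trajectories under any norm in finite dimension. The answer is that a combination of the two is the only obstruction: the norm has to become almost Euclidean once finitely many directions are discarded.

Let $X$ be a real Banach space with duality map $J(v)=\{\xi\in X^*:\langle\xi,v\rangle=\|v\|^2=\|\xi\|^2\}$. The \emph{skewness} $s(Y)\in[0,2]$ of a subspace $Y$, introduced by Fitzpatrick and Reznick \cite{FR}, is the least $s\geq0$ such that
\begin{equation}\label{eq skew}
\langle\xi,y\rangle-\langle\zeta,x\rangle\leq s\,\|x\|\,\|y\|\qquad\forall\ x,y\in Y,\ \xi\in J(x),\ \zeta\in J(y).
\end{equation}
It depends only on the norm of $Y$, and it vanishes exactly if that norm comes from an inner product. We call a closed subspace of finite codimension \emph{cofinite} and define the \emph{skewness at infinity}
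\[
s_\infty(X)=\inf\{s(Y): Y\subseteq X\text{ is cofinite}\}.
\]
A function $f:X\to\R$ is \emph{admissible} if it is convex and continuous, has bounded sub-level sets, and has exactly one minimizer.

\begin{theorem}\label{theorem main}
For every Banach space $X$, the following are equivalent.
\begin{enumerate}
\item $s_\infty(X)=0$.
\item Every gradient flow of every admissible function satisfies $\int_0^Tg(t)\dt=o(\log T)$.
\item Every gradient flow of every admissible function satisfies $\liminf_{t\to\infty}t\,g(t)=0$.
\end{enumerate}
\end{theorem}

No separability, reflexivity, smoothness or strict convexity is assumed. We complement the theorem in several ways.
\begin{enumerate}
\item The logarithmic mean of $t\,g(t)$ is asymptotically at most $s_\infty(X)^2\limsup_{t}\|x_t-x^*\|^2$ whenever $x_t$ converges weakly to a minimizer $x^*$ (Lemma \ref{lemma upper}).
\item Among infinite-dimensional Lebesgue spaces, Schatten classes and symmetric sequence spaces, both the integrability of $g$ and the rate $o(1/t)$ characterize Hilbert spaces isometrically (Corollary \ref{corollary classical}).
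\item The rate $o(1/t)$ survives small perturbations of the norm if and only if the dimension is finite (Corollary \ref{corollary generic}).
\item The slow decay also occurs for smooth objective functions and in discrete time (Theorem \ref{theorem discrete}).
\item The uniqueness of the minimizer cannot be dropped from Theorem \ref{theorem main} (Example \ref{example nonunique}).
\end{enumerate}
We do not determine which spaces with $s_\infty(X)=0$ obey the stronger integrability law, and we give no classification for functions with several minimizers.

Upper bounds for steepest descent in general norms, in terms of the size of a sub-level set, are well known, see e.g.\ \cite{KLOS,Temlyakov}. It is also known that other features of Hilbertian gradient flows require an inner product. Ohta \cite{Ohta} proved this for the contraction property in strictly convex normed spaces of finite dimension. See also \cite{OS} and, for the evolution variational inequality, \cite{EVI}. Those obstructions already appear in finite dimension, whereas the one studied here cannot.

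Our lower bound borrows from Baillon's example \cite{Baillon} the idea of rotating into new coordinates at a small loss of norm. The rotation follows the antinorm of a plane \cite{MS}, and the new coordinates come from a variant of the spreading models of Brunel and Sucheston \cite{BS}. Convex functions with a prescribed gradient flow curve were constructed in the Euclidean case in \cite{DL}.

Section \ref{section flow} treats continuous time and contains the proof of Theorem \ref{theorem main}. Section \ref{section descent} treats smooth functions and discrete time. The geometric construction on which both rely is carried out in Appendix \ref{appendix}.

\subsection{Significance in optimization}

Steepest descent in a non-Euclidean norm underlies greedy coordinate descent and boosting ($\ell^1$, see \cite{MRS}), sign gradient descent ($\ell^\infty$) and spectral methods for matrix parameters (Schatten norms). Worst-case lower bounds for such methods may use a different objective function for each time horizon, and \cite{SW} shows that a fixed function can behave better than these bounds suggest. For the infinite-dimensional flows in the norms above, Theorem \ref{theorem main} shows that fixing the function gains nothing over $O(1/t)$.

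\subsection{Technical tools}

We write $v\perp w$ if $\|v+\lambda w\|\geq\|v\|$ for all $\lambda\in\R$. A functional $\xi$ \emph{norms} $v\neq0$ if $\|\xi\|=1$ and $\langle\xi,v\rangle=\|v\|$. Apart from standard functional analysis, we use two published results.

\begin{lemma}\label{lemma quoted}
\begin{enumerate}
\item \cite{James} If $\perp$ is a symmetric relation on a normed space of dimension at least three, then the norm comes from an inner product.
\item \cite{FR} A Banach space $Y$ with $s(Y)<2$ is reflexive.
\end{enumerate}
\end{lemma}

In \cite{FR}, the functionals in \eqref{eq skew} are those which realize one-sided derivatives of the norm. The resulting constant is at most ours, so the second statement applies. It shows that $X$ is reflexive if $s_\infty(X)<2$.

\begin{lemma}\label{lemma perturb}
Let $N_j\to N$ be norms on $\R^d$, and let $\xi$ norm $v$ with respect to $N$. Then there exist $v_j\to v$ and $\xi_j\to\xi$ such that $\xi_j$ norms $v_j$ with respect to $N_j$ for large $j$. Furthermore, $s(\R^d,N_j)\to s(\R^d,N)$.
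\end{lemma}

\begin{proof}
We have $|N_j-N|\leq\eps_j|\cdot|$ with $\eps_j\to0$, where $|\cdot|$ is the Euclidean norm. Let $v_j$ minimize $N_j(w)-\langle\xi,w\rangle+\frac12|w-v|^2$. Since $N-\xi\geq0$ with equality at $v$, comparison with $w=v$ gives $\frac12|v_j-v|^2\leq\eps_j(|v_j|+|v|)$. Thus $v_j\to v$, and by optimality $\xi_j=\xi-(v_j-v)$ lies in $\partial N_j(v_j)$.

This shows that the skewness is lower semi-continuous. It is upper semi-continuous by compactness, since limits of norming pairs of unit vectors are norming pairs.
\end{proof}

\section{Gradient flows in continuous time}\label{section flow}

\subsection{Gradient flows in Banach spaces: General observations}

Let $f:X\to\R$ be convex and continuous and assume that it has a minimizer. A \emph{gradient flow} of $f$ is a locally absolutely continuous, almost everywhere differentiable curve $x:[0,\infty)\to X$ such that
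\[
J(\dot x_t)\cap\big(-\partial f(x_t)\big)\neq\emptyset\qquad\text{for almost every }t.
\]
For a differentiable function on a Hilbert space, this is the equation $\dot x_t=-\nabla f(x_t)$. We need no existence theory, since the flows in our lower bounds are explicit.

As $f$ is locally Lipschitz, $g$ is locally absolutely continuous. The subgradient inequality yields, for almost every $t$,
\begin{equation}\label{eq basic}
g'(t)=-\|\dot x_t\|^2,\qquad f(z)\geq f(x_t)-\|\dot x_t\|\,\|z-x_t\|\quad\forall\ z\in X.
\end{equation}

\begin{lemma}\label{lemma basic}
Every bounded gradient flow satisfies $g(t)=O(1/t)$. If $\dim X<\infty$, it satisfies $g(t)=o(1/t)$.
\end{lemma}

\begin{proof}
Let $d(t)$ be the distance from $x_t$ to the set of minimizers. By \eqref{eq basic} we have $g\leq d\,\|\dot x\|$, so $(1/g)'\geq d^{-2}$ as long as $g>0$. This gives the first claim. In finite dimension, compactness and $g\to0$ imply that $d\to0$, which gives the second.
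\end{proof}

\subsection{Gradient flows in Banach spaces: Small skewness at infinity}

If a trajectory converges weakly to zero, it approaches every cofinite subspace. Its velocity need not point along that subspace, so we work with chords instead of tangents.

\begin{lemma}\label{lemma upper}
Assume that a gradient flow converges weakly to a minimizer $x^*$, and set $R=\limsup_{t\to\infty}\|x_t-x^*\|$. Then
\[
\limsup_{T\to\infty}\frac1{\log T}\int_0^Tg(t)\dt\leq s_\infty(X)^2R^2.
\]
\end{lemma}

\begin{proof}
We may assume that $x^*=0$ and $f(0)=0$. The flow is bounded by the uniform boundedness principle, so $t\,g(t)$ is bounded and the upper limit $A$ on the left is finite. Fix a cofinite subspace $Y$, set $s=s(Y)$, and let $h,\lambda\in(0,1)$.

{\bf Step 1. An inequality in $Y$.} Let $a,b\in Y$, $w=(1-\lambda)b-a$, $\zeta\in J(w)$ and $\xi\in J(b)$. Since $J$ is the subdifferential of $\frac12\|\cdot\|^2$, we have
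\[
\tfrac12\|b-a\|^2\geq\tfrac12\|w\|^2+\lambda\langle\zeta,b\rangle,\qquad
\langle\xi,w\rangle\geq\tfrac12\|b\|^2-\tfrac12\|a\|^2-\lambda\|b\|^2.
\]
Moreover $\langle\zeta,b\rangle\geq\langle\xi,w\rangle-s\|b\|\|w\|$ and $\|w\|\leq\|b-a\|+\lambda\|b\|$. As $s\leq2$, we obtain
\begin{equation}\label{eq chord}
\frac{\|w\|^2}2\leq\frac{\|b-a\|^2}2+\lambda\left(\frac{\|a\|^2-\|b\|^2}2+s\|b\|\,\|b-a\|+3\lambda\|b\|^2\right).
\end{equation}

{\bf Step 2. Chords of the flow.} Set $\tau=ht$, $a=x_t$, $b=x_{t+\tau}$ and $\delta=g(t)-g(t+\tau)$. Since $X/Y$ has finite dimension, $\dist(x_t,Y)\to0$. Hence \eqref{eq chord} holds for these points up to an error $o(1)$ as $t\to\infty$. By convexity and \eqref{eq basic},
\[
(1-\lambda)\,g(t+\tau)\geq f\big((1-\lambda)b\big)\geq g(t)-\|\dot x_t\|\,\|w\|,
\]
so $\tau\delta+\lambda\tau g(t+\tau)\leq\frac12\tau^2\|\dot x_t\|^2+\frac12\|w\|^2$. The Cauchy--Schwarz inequality gives $\|b-a\|^2\leq\tau\delta$, and $\tau\delta$ is bounded. Therefore, for almost every $t$,
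\begin{equation}\label{eq pointwise}
\tau g(t+\tau)\leq\frac{\tau^2\|\dot x_t\|^2-\tau\delta}{2\lambda}+\frac{\|x_t\|^2-\|x_{t+\tau}\|^2}2+sR\sqrt{\tau\delta}+3\lambda R^2+o(1).
\end{equation}

{\bf Step 3. Integration.} Let $G=\int_1^Tg\dt$. Up to errors which are bounded in $T$, we have
\[
\int_1^T\tau g(t+\tau)\frac{\mathrm dt}t=\frac{hG}{1+h},\qquad
\int_1^T\tau^2\|\dot x_t\|^2\frac{\mathrm dt}t=h^2G,\qquad
\int_1^T\tau\delta\,\frac{\mathrm dt}t=\frac{h^2G}{1+h},
\]
where the second identity follows from \eqref{eq basic} and integration by parts. We integrate \eqref{eq pointwise} against $\mathrm dt/t$. The second term on the right telescopes to $O(1)$, and we apply the Cauchy--Schwarz inequality to the third. Dividing by $h\log T$ and letting $T\to\infty$ gives
\[
\frac A{1+h}\leq\frac{h^2}{2\lambda}A+sR\sqrt A+\frac{3\lambda}hR^2.
\]
With $\lambda=h^{3/2}$ and $h\to0$, we find that $A\leq s^2R^2$. It remains to take the infimum over $Y$.
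\end{proof}

\subsection{Gradient flows in Banach spaces: Positive skewness at infinity}

Our slow trajectories are polygons. A \emph{chain with target $x^*$} is a bounded sequence $(p_k)_{k\geq0}$ in $X$, together with functionals $\xi_k$ which norm $p_{k+1}-p_k$, such that for some $c>0$ and all $k$
\begin{equation}\label{eq chain}
\langle\xi_k,p_{k+1}-p_k\rangle\geq c,\qquad\langle\xi_k,z-p_{k+1}\rangle\geq c\quad\forall\ z\in\{x^*,p_{k+2},p_{k+3},\dots\}.
\end{equation}
We denote by $C_k$ the closed convex hull of $\{x^*,p_k,p_{k+1},\dots\}$. A Hilbert space contains no chain, because each step would reduce $\|p_k-x^*\|^2$ by at least $c^2$. The next lemma is the main ingredient of this note. It is proved in Appendix \ref{appendix}.

\begin{lemma}\label{lemma chain}
If $s_\infty(X)>0$, then $X$ contains a chain with a target $x^*$ such that $\bigcap_kC_k=\{x^*\}$.
\end{lemma}

A chain becomes a gradient flow if the speed drops by a fixed factor at every vertex.

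\begin{lemma}\label{lemma function}
For every chain there exist a convex Lipschitz function $f$ with bounded sub-level sets, a gradient flow of $f$ and $c'>0$ such that $g(t)\geq c'/(1+t)$ for all $t$. The target minimizes $f$, and all minimizers lie in $\bigcap_kC_k$.
\end{lemma}

\begin{proof}
{\bf Step 1. Affine pieces.} Fix $D\geq\operatorname{diam}C_0$ and $\beta>0$, and set
\[
q=\frac c{4D}\leq\frac14,\quad\beta_k=\beta q^k,\quad g_k=\sum_{j\geq k}\beta_j\langle\xi_j,p_{j+1}-p_j\rangle,\quad a_k(x)=g_{k+1}-\beta_k\langle\xi_k,x-p_{k+1}\rangle.
\]
Then $c\beta_k\leq g_k\leq\frac43D\beta_k$, and in particular $g_{k+1}\leq\frac c3\beta_k$. By \eqref{eq chain}, we have $a_k\leq-\frac23c\beta_k$ at $x^*$ and at $p_j$ for $j\geq k+2$. For $j<k$, we have $a_k(p_j)\leq(\frac c3+D)\beta_k\leq\frac c3\beta_j$. In summary,
\begin{equation}\label{eq affine}
a_k(x^*)\leq-\tfrac23c\beta_k,\qquad
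a_k(p_j)\begin{cases}=g_j&\text{if }j\in\{k,k+1\},\\ \leq g_j-\frac23c\beta_{\min\{j,k\}}&\text{otherwise.}\end{cases}
\end{equation}
This step used only \eqref{eq chain}, the diameter bound and $\|\xi_k\|=1$.

{\bf Step 2. The function.} Define
\[
f(x)=\sup_k\max\left\{a_k(x),\ \frac{g_k}D\dist(x,C_k)\right\}.
\]
This function is convex, Lipschitz and non-negative. Its sub-level sets are bounded, it vanishes at $x^*$, and it is positive outside $\bigcap_kC_k$.

On the segment $[p_j,p_{j+1}]$, we have $a_k\leq a_j$ for all $k$ by \eqref{eq affine}. The distance terms vanish there for $k\leq j$ and are at most $g_{j+1}\leq a_j$ for $k>j$. Hence $f=a_j$ and $-\beta_j\xi_j\in\partial f$ on this segment.

{\bf Step 3. The flow.} Since $\xi_j$ norms $p_{j+1}-p_j$, the curve which traverses $[p_j,p_{j+1}]$ at speed $\beta_j$ for $j=0,1,\dots$ is a gradient flow. On the first segment, $g(t)\geq g_1>0$. On the segment with index $j\geq1$, we have $t\geq c/\beta_{j-1}$ and $g(t)\geq c\beta_{j+1}$, so $t\,g(t)\geq c^2q^2$.
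\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem main}]
If $s_\infty(X)=0$, then $X$ is reflexive. A gradient flow of an admissible function is bounded, so $g(t)\to0$ by Lemma \ref{lemma basic}. By weak lower semi-continuity, every weak cluster point is the unique minimizer. Thus the flow converges weakly, and Lemma \ref{lemma upper} gives (2). Clearly (2) implies (3). If $s_\infty(X)>0$, then (3) fails by Lemmas \ref{lemma chain} and \ref{lemma function}.
\end{proof}

Replacing $f$ by $\lambda^2f(\cdot/\lambda)$ and $x_t$ by $\lambda x_t$ multiplies $g$ by $\lambda^2$. If $s_\infty(X)>0$, a function is therefore eventually dominated by the excess energy of an admissible function if and only if it is $O(1/t)$. This adds a third sharp decay law to the two in \cite{SW}.

\subsection{Gradient flows in Banach spaces: Classical and generic norms}

Besides Hilbert spaces and spaces of finite dimension, the condition $s_\infty=0$ holds for the $\ell^2$-sum of the planes $(\R^2,\|\cdot\|_{p_n})$ when $p_n\to2$. Indeed, $J$ acts on an $\ell^2$-sum block by block, so the skewness of a tail is the supremum over its blocks. The following criterion produces examples of the opposite kind.

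\begin{lemma}\label{lemma criterion}
Let $E$ be a normed space of finite dimension, and let $T_n:E\to X$ be linear maps such that $T_ne\rightharpoonup0$ and $\|T_ne\|\to\|e\|$ for all $e$. Then $s_\infty(X)\geq s(E)$.
\end{lemma}

\begin{proof}
Let $P$ be a bounded projection onto a cofinite subspace $Y$. As $I-P$ has finite rank, $\|PT_ne\|\to\|e\|$. Thus $s(Y)\geq s(PT_nE)\to s(E)$ by Lemma \ref{lemma perturb}.
\end{proof}

\begin{corollary}\label{corollary classical}
Let $X$ have infinite dimension and be one of the following: a space $L^p(\mu)$ or a Schatten $p$-class with $1\leq p\leq\infty$, a space with a Schauder basis whose permutations are isometries, or $\ell^2(Z)$ for a Banach space $Z$. Consider all gradient flows of admissible functions on $X$. Then
\[
X\text{ is a Hilbert space}\quad\Leftrightarrow\quad g\text{ is always integrable}\quad\Leftrightarrow\quad g\text{ is always }o(1/t).
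\]
\end{corollary}

\begin{proof}
As in \cite{SW}, in a Hilbert space we have $g\leq-\frac{d}{dt}\frac12\|x_t-x^*\|^2$, and a monotone integrable function is $o(1/t)$. It remains to show that $s_\infty(X)>0$ if $X$ is not a Hilbert space. By Lemma \ref{lemma quoted}, we may assume that $X$ is reflexive.

We apply Lemma \ref{lemma criterion} to isometric copies of a non-Euclidean plane. In $L^p$ and in the Schatten classes, these are spanned by disjointly supported functions and by diagonal operators. In the other two cases, we take two finitely supported vectors which violate the parallelogram law and shift their supports to infinity.
\end{proof}

\begin{corollary}\label{corollary generic}
If $\dim X=\infty$, the norms for which some admissible function attains the rate $1/t$ form an open and dense subset of the equivalent norms on $X$, with respect to uniform convergence on the unit ball. If $\dim X<\infty$, there is no such norm.
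\end{corollary}

\begin{proof}
If $s_\infty(X)>0$, every cofinite subspace contains a plane of skewness at least $s_\infty(X)/2$. By Lemma \ref{lemma perturb}, the skewness is uniformly continuous on the Banach--Mazur compactum of planes. This proves openness.

If $s_\infty(X)=0$ and $\dim X=\infty$, choose a normalized basic sequence $e_n$ with bounded biorthogonal functionals $e_n^*\in X^*$. It is weakly null because $X$ is reflexive. Set $\|x\|_\eps=\|x\|+\eps\sup_n|\langle e_n^*,x\rangle|$. Along a subsequence, $\|ae_{2n}+be_{2n+1}\|_\eps$ converges to $N(a,b)+\eps\max\{|a|,|b|\}$ for some norm $N$. The limit is not differentiable at $(1,1)$, so it is not Euclidean, and Lemma \ref{lemma criterion} proves density. The last claim follows from Lemma \ref{lemma basic}.
\end{proof}

For instance, Lemma \ref{lemma criterion} applies to the norm $(\|x\|_2^2+\eps\|x\|_4^2)^{1/2}$ on $\ell^2$ for every $\eps>0$.

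\section{Gradient descent in discrete time}\label{section descent}

Let $X$ be reflexive and strictly convex. Then $J^{-1}:X^*\to X$ is single-valued, monotone and norm-to-weak continuous, and gradient descent is the iteration
\[
x_{n+1}=x_n-\eta\,J^{-1}\big(f'(x_n)\big).
\]
For the Euclidean norm, $f(x_n)-\inf f$ is summable if $f'$ is $L$-Lipschitz and $\eta<2/L$ \cite[Section 3]{SW}. If $s_\infty(X)>0$, no restriction on the step size has this effect.

\begin{theorem}\label{theorem discrete}
Let $X$ be reflexive and strictly convex with $s_\infty(X)>0$, and let $L,\eta>0$. There exist a convex function $f$ with $L$-Lipschitz derivative, a point $x_0$ and $c'>0$ such that the iterates converge weakly to a minimizer and
\[
f(x_n)-\inf f\geq\frac{c'}{1+n}\qquad\forall\ n\geq0.
\]
The corresponding statement holds for the gradient flow.
\end{theorem}

\begin{proof}
{\bf Setup.} We round off the corners in Lemma \ref{lemma function}. The iterate $x_n$ is assigned the time $t=n\eta$, and $\eta=0$ stands for the flow.

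Take the chain of Lemma \ref{lemma chain}. Its weak cluster points lie in $\bigcap_kC_k$, so $p_k\rightharpoonup x^*$. Choose $c,D$ such that \eqref{eq chain} holds with $2c$ in place of $c$ and $\operatorname{diam}C_0\leq D-c$. Let $u_k$ be the unit vector in the direction $p_{k+1}-p_k$. With $q=c/(4D)$ and $\beta_k=\beta q^k$ as before, set
\[
K_k=\beta_k\xi_k,\qquad\rho=\frac{cq}{12},\qquad\eps_k=\eps2^{-k}\beta_k,\qquad r_k=\frac{\eps_k}{q^2\beta_k}+2\eta\beta_k.
\]
We choose first $\eps$ and then $\beta$ so small that $5\eps\leq\rho$, $\sum_kr_k<\rho/4$ and $4\beta/\eps\leq L$.

Let $H_k(w)=(w+\eps_k)^2/(4\eps_k)$ for $|w|\leq\eps_k$ and $H_k(w)=\max\{w,0\}$ otherwise. The smoothed maximum $M_k(a,b)=b+H_k(a-b)$ is convex and non-decreasing in both arguments. It exceeds $\max\{a,b\}$ by an amount in $[0,\eps_k/4]$, which is zero if $|a-b|\geq\eps_k$.

{\bf Step 1. One corner.} Consider the dynamics of $\phi_k(x)=M_k(-\langle K_k,x\rangle,-\langle K_{k+1},x\rangle)$. With $w=\langle K_{k+1}-K_k,x\rangle$, the velocity is
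\[
v_\theta=J^{-1}\big(\theta K_k+(1-\theta)K_{k+1}\big),\qquad\theta=H_k'(w)\in[0,1].
\]
We have $v_1=\beta_ku_k$, $v_0=\beta_{k+1}u_{k+1}$ and $\|v_\theta\|\leq\beta_k$. By the monotonicity of $J^{-1}$ and since $\langle\xi_k,u_{k+1}\rangle\geq c/D=4q$,
\[
\langle K_k-K_{k+1},v_\theta\rangle\geq\langle K_k-K_{k+1},v_0\rangle\geq3q^2\beta_k^2.
\]
So $w$ decreases at least at this rate. If $\eta=0$, then $w$ solves a scalar ODE with a continuous negative right-hand side, and the flow is obtained by integrating $v_\theta$.

Start on the ray $-\R_+u_k$, at a distance greater than $r_k$ from the origin. There $w\geq\frac34\beta_k\|x\|$, so the trajectory moves along $u_k$ until it is within $2\eps_k/\beta_k+\eta\beta_k$ of the origin. Once $w\leq\eps_k$, it takes a time of at most $2\eps_k/(3q^2\beta_k^2)+\eta$ to reach $w\leq-\eps_k$. The whole turn therefore takes place within distance $r_k$ of the origin. It ends at a point $d_k$, from which the trajectory continues along $u_{k+1}$.

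{\bf Step 2. The trajectory.} Set $p_0'=p_0$ and $p_1'=p_1$, and start at their midpoint. In stage $k$, we follow the dynamics of $\phi_k(\cdot-p_{k+1}')$. After the turn ends at $p_{k+1}'+d_k$, we define
\[
p_{k+2}'=p_{k+1}'+d_k+(p_{k+2}-p_{k+1}).
\]
The stage ends as soon as half of the way from $p_{k+1}'+d_k$ to $p_{k+2}'$ is covered. The trajectory is then on the ray $p_{k+2}'-\R_+u_{k+1}$, at a distance of at least $c-r_k>r_{k+1}$ from $p_{k+2}'$, and the next stage begins.

Let $\Gamma_k$ be the union of the two half-edges of the polygon $(p_j')$ which meet at $p_{k+1}'$. Stage $k$ stays within $r_{k-1}+r_k<\rho$ of $\Gamma_k$, where $r_{-1}=0$. In particular, the trajectory converges weakly to $\bar x=x^*+\sum_kd_k$.

{\bf Step 3. The function.} The points $p_k'$ and $\bar x$ are within $c/2$ of $p_k$ and $x^*$. They therefore satisfy \eqref{eq chain} and have diameter at most $D$. Define $g_k$ and $a_k$ from these points as in Lemma \ref{lemma function}, so that \eqref{eq affine} holds for them. Note that $M_k(a_k,a_{k+1})=g_{k+1}+\phi_k(\cdot-p_{k+1}')$.

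Set $F_N^N=0$ and $F_k^N=M_k(a_k,F_{k+1}^N)$ for $k<N$. By downward induction, $F_k^N$ is convex, non-negative and $\beta_k$-Lipschitz, and it vanishes at $\bar x$. Passing from $F_{k+1}^N$ to $F_k^N$ increases the Lipschitz constant of the derivative by at most $2\beta_k^2/\eps_k$, and these numbers sum to at most $4\beta/\eps\leq L$. Since $|F_k^{N+1}-F_k^N|\leq|a_N|+\eps_N$, the pointwise limits $F_k=\lim_NF_k^N$ exist. As $a_i\to0$ pointwise, they satisfy
\[
F_k=M_k(a_k,F_{k+1}),\qquad\sup_{i\geq k}a_i\leq F_k\leq\sup_{i\geq k}a_i+\eps_k.
\]
The function $f=F_0$ is convex and has minimum $f(\bar x)=0$. Its derivative is $L$-Lipschitz, because this property passes to pointwise limits of uniformly Lipschitz convex functions.

{\bf Step 4. Identifying $f$ near $\Gamma_k$.} Write $m=\max\{a_k,a_{k+1}\}$ and let $i\notin\{k,k+1\}$. By \eqref{eq affine}, $m-a_i\geq8\rho\beta_{\min\{i,k\}}$ at $p_{k+1}'$. The function $m-a_i$ is affine and non-negative on both adjacent edges, so half of this bound holds on $\Gamma_k$. On the $\rho$-neighbourhood of $\Gamma_k$, it follows that
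\[
m-a_i\geq2\rho\beta_{\min\{i,k\}}\geq5\eps_{\min\{i,k\}}.
\]
There we have $F_{k+2}\leq m-4\eps_k$. If $a_{k+1}\geq m-3\eps_k$, then $F_{k+1}=a_{k+1}$. Otherwise $m=a_k$, and both $a_{k+1}$ and $F_{k+1}$ are below $a_k-\eps_k$. In either case, $F_k=M_k(a_k,a_{k+1})$. For $i<k$, we have $a_i\leq m-\eps_i\leq F_{i+1}-\eps_i$ and hence $F_i=F_{i+1}$.

Thus $f=g_{k+1}+\phi_k(\cdot-p_{k+1}')$ on this neighbourhood, and the trajectory of Step 2 is a trajectory of $f$. During stage $k$, we have $f\geq g_{k+1}/2-\rho\beta_k\geq c\beta_{k+1}/3$. If $k\geq1$, the previous stage covered a length of at least $c$ at a speed of at most $\beta_{k-1}$. Therefore $t\cdot f\geq c^2q^2/3$ from stage $1$ on.
\end{proof}

Since the trajectory is bounded, adding $\max\{\|x\|-R,0\}^2$ with large $R$ makes $f$ coercive without changing the trajectory. The regularity of the added term depends on that of the norm.

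\appendix

\section{Chains in spaces which are skew at infinity}\label{appendix}

The chain repeats a cycle with two parts. In a non-Euclidean space, a step can be admissible for the target $0$ and still increase the norm. The same step cannot be repeated indefinitely, because it constrains all later vertices. We therefore rotate into a new copy of the space, which the functionals of the earlier cycles do not see. The rotation loses arbitrarily little norm. The difficulty is to ensure that its own functionals allow the next norm-increasing step.

\begin{proof}[Proof of Lemma \ref{lemma chain}]
{\bf Step 1. Spaces at infinity.} A \emph{space at infinity} is a normed space $E$ of finite dimension, together with uniformly bounded linear maps $T_i:E\to X$ and an ultrafilter $\U$ on the index set, such that
\begin{itemize}
\item $\|e\|=\lim_\U\|T_ie\|$ for all $e\in E$, and
\item for each cofinite $Y$, we have $T_iE\subseteq Y$ for $\U$-almost all $i$.
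\end{itemize}

There is a non-Euclidean space at infinity of dimension three. To see this, note that $\dim X=\infty$. In each cofinite $Y$, choose a three-dimensional subspace of skewness at least $s_\infty(X)/2$. By John's theorem, it is the range of a map $T_Y$ on $\R^3$ with $|e|\leq\|T_Ye\|\leq\sqrt3\,|e|$. Take an ultrafilter which contains all the sets $\{Y':Y'\subseteq Y\}$. The limit norm has positive skewness by Lemma \ref{lemma perturb}.

For any space at infinity, we equip $E^r$ with the iterated limit
\[
\|(e_1,\dots,e_r)\|=\lim_{i_1,\U}\cdots\lim_{i_r,\U}\|T_{i_1}e_1+\dots+T_{i_r}e_r\|.
\]
Zero entries can be deleted without changing its value. We claim that
\begin{equation}\label{eq suppression}
\text{replacing an entry $e_k$ by $0$ does not increase }\|(e_1,\dots,e_r)\|.
\end{equation}
Fix $i_1,\dots,i_{k-1}$ and consider $\varphi(z)=\lim_{i_{k+1}}\cdots\lim_{i_r}\|z+\sum_{l\neq k}T_{i_l}e_l\|$. This convex Lipschitz function on $X$ has a subgradient at $0$, which annihilates $T_{i_k}e_k$ for almost all $i_k$. For these indices $\varphi(T_{i_k}e_k)\geq\varphi(0)$, and the claim follows.

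In particular, the iterated limit is a norm. With the product ultrafilter, $E^r$ and its subspaces are again spaces at infinity. If $F\subseteq E^3$, then $F^2\subseteq E^6$ isometrically.

{\bf Step 2. Increasing the norm.} We find a space at infinity $F$ and $x,y\in F$ such that
\begin{align}
&\|y\|>\|x\|=1,\label{eq P1}\\
&\|y-x+\sigma y\|<\|y-x\|\quad\text{for some }\sigma>0,\label{eq P2}\\
&\|(e,x+ry)\|\geq\|(e,x)\|\quad\forall\ e\in F,\ r\geq0.\label{eq P3}
\end{align}
The normalization $\|x\|=1$ is achieved by scaling at the end.

First let $F$ be any non-Euclidean space of dimension three. By Lemma \ref{lemma quoted}, there exist $v,w\in F$ and $t_0>0$ with $v\perp w$ and $\|w-t_0v\|<\|w\|$. Some functional $\xi$ norms $v$ and annihilates $w$. Set $y=w-\eps v$ and $v'=v-\eps y$. Then
\[
\|v'\|\geq\langle\xi,v'\rangle=(1+\eps^2)\|v\|>\|v\|=\|v'+\eps y\|,
\]
and $\|y-t_0v'\|<\|y\|$ if $\eps>0$ is small. For all small $t>0$, the vector $x=y-tv'$ satisfies \eqref{eq P2} and, by convexity, $0<\|x\|<\|y\|$.

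To obtain \eqref{eq P3}, we choose $F$ suitably. Let $E$ be the non-Euclidean space from Step 1.
\begin{enumerate}
\item Suppose that $\|(e_1,e_2)\|^2=\|e_1\|^2+\|e_2\|^2$ on $E^2$. Take $F=E$ and $t$ so small that $\|y-x\|\leq\|x\|$. Then $\|x+ry\|\geq(1+r)\|x\|-r\|y-x\|\geq\|x\|$, which gives \eqref{eq P3}.

\item Suppose that this identity fails for some $e_1,e_2$, which must be non-zero. Let $F\subseteq E^3$ have the basis $(e_1,0,0)$, $(0,e_2,0)$, $(0,0,e_2)$. By \eqref{eq suppression}, the first two basis vectors are orthogonal. They violate the Pythagorean identity, so $F$ is not Euclidean.

By \eqref{eq suppression} and convexity, multiplying any of the six coordinates of $F^2$ by a factor in $[0,1]$ does not increase the norm. For small $t$, the coordinates of $x$ and $y$ satisfy $x_jy_j\geq0$. Each $x_j$ then arises from $x_j+ry_j$ by such a factor, which gives \eqref{eq P3}.
\end{enumerate}

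{\bf Step 3. Rotation at a small loss.} Let $u=y/\|y\|$, and let $P\subseteq F^2$ be the plane of points $[a,b]:=(au,bx)$. By \eqref{eq suppression}, $\|[a,b]\|\geq\max\{|a|,|b|\}$, with equality on the axes. For a large integer $m$, we construct a polygon from $[1,0]$ to a point near $[0,1]$ with vertices
\[
z_k=\rho_k\left[1-\tfrac km,\tfrac km\right],\qquad0\leq k\leq m-2,\quad\rho_0=1,\quad\rho_k>0.
\]

For the first edge, let $[-a_0,b_0]$ maximize $a_0b_0$ in the unit ball of $P$, with $a_0,b_0>0$. By first order optimality, it is normed by $\zeta_0[a,b]=-a/(2a_0)+b/(2b_0)$. We choose $\rho_1$ such that $z_1-z_0$ is a positive multiple of $[-a_0,b_0]$. Then $\rho_1=1+O(1/m)$, and $\zeta_0(z_1)<0$ for large $m$.

For the other edges, define
\[
\psi(\theta)=\max\{(1-\theta)b-\theta a:\|[a,b]\|\leq1\},\qquad\theta\in[0,1].
\]
This function is convex, with $\psi\geq1/2$ and $\psi(0)=\psi(1)=1$. For $\theta\in(0,1)$, fix a maximizer $[a_\theta,b_\theta]$. We have $a_\theta\leq0\leq b_\theta$, since otherwise replacing a coordinate by zero would increase the value. The affine function $\ell_\theta(\vartheta)=(1-\vartheta)b_\theta-\vartheta a_\theta$ touches $\psi$ from below at $\theta$. We denote its slope by $\psi'(\theta)$. This is a bounded monotone function of $\theta$.

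For $1\leq k\leq m-3$, put $\theta=(k+2)/m$ and
\[
\rho_{k+1}=\rho_k\,\frac{\ell_\theta(k/m)}{\ell_\theta((k+1)/m)},\qquad\zeta_k[a,b]=\frac{(1-\theta)b-\theta a}{\psi(\theta)}.
\]
The first formula says that $z_{k+1}-z_k$ is parallel to $[a_\theta,b_\theta]$. Since $\rho_{k+1}/\rho_k=1+O(1/m)$, we have for large $m$
\[
\zeta_k(z_k)=-\frac{2\rho_k}{m\psi(\theta)}<-\frac{\rho_{k+1}}{m\psi(\theta)}=\zeta_k(z_{k+1})<0.
\]
So $z_{k+1}-z_k$ is a positive multiple of $[a_\theta,b_\theta]$ and is normed by $\zeta_k$. Finally,
\[
\log\frac{\rho_{k+1}}{\rho_k}=-\frac{\psi'(\theta)}{m\,\psi(\theta)}+O(m^{-2}),\qquad\text{so}\qquad\lim_{m\to\infty}\log\rho_{m-2}=-\int_0^1\frac{\psi'}\psi\,\mathrm d\theta=0.
\]
Hence the endpoint $z_{m-2}=:[a^*,b^*]$ tends to $[0,1]$ as $m\to\infty$.

{\bf Step 4. Closing the cycle.} Set $z_{m-1}=(0,b^*y)$ and $z_m=(0,u)$. Let $\zeta_{m-2}$ and $\zeta_{m-1}$ be functionals on $F^2$ which norm the last two edges. We fix $m$ so large that $b^*\|y\|>1$ and that adding $(0,\sigma y)$ shortens the edge
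\[
z_{m-1}-z_{m-2}=\big(-a^*u,\ b^*(y-x)\big).
\]
This is possible by \eqref{eq P1} and \eqref{eq P2}. Both $\zeta_{m-2}$ and $\zeta_{m-1}$ are then negative at $(0,u)$.

For $k\leq m-3$, we have $\zeta_k[a,b]=-A_ka+B_kb$ with $A_k,B_k>0$. On $P$, this functional is dominated by the sublinear function $\nu(z)=\inf_{r\geq0}\|z+(0,ry)\|$. For $b>0$ this follows from \eqref{eq P3}. For $b\leq0$, we use that $\zeta_k[a,b]\leq\zeta_k[a,0]\leq|a|\leq\nu([a,b])$. By the Hahn--Banach theorem, $\zeta_k$ extends to $F^2$ with $\zeta_k\leq\nu$. The extension has norm one, and $\zeta_k(0,u)\geq0$ because $\nu(0,-u)=0$.

Write the first component of $z_j\in F^2$ as $\alpha_ju$. Then $0\leq\alpha_j<1$ for $j\geq1$, and $\alpha_m=0$. We claim that for $0\leq k<m$
\begin{equation}\label{eq cycle}
\langle\zeta_k,z-z_{k+1}\rangle>0\qquad\forall\ z\in\{z_{k+2},\dots,z_m\}\cup\{(0,\alpha_1u),\dots,(0,\alpha_mu)\}.
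\end{equation}
Let $k\leq m-3$. All edges in Step 3 are non-zero vectors $[a,b]$ with $a\leq0\leq b$, so $\zeta_k$ is positive on them. This covers $z_{k+2},\dots,z_{m-2}$. The remaining points are non-negative multiples of $(0,u)$, where $\zeta_k\geq0>\zeta_k(z_{k+1})$. For $k\geq m-2$, both $z$ and $z_{k+1}$ are multiples of $(0,u)$, and $z$ is the smaller one. This proves \eqref{eq cycle}.

{\bf Step 5. Repeating the cycle in $X$.} Let $\delta>0$. By Lemma \ref{lemma perturb}, for each $n\geq0$ the norm of $F^2$ has an open neighbourhood $\mathcal N_n$ among the seminorms with the following property. Every $N\in\mathcal N_n$ is a norm with $N\leq2\|\cdot\|$, and there exist $v_k',\zeta_k'$ within $\delta2^{-n}$ of $z_{k+1}-z_k$ and $\zeta_k$ such that $\zeta_k'$ norms $v_k'$ with respect to $N$.

Let $T_i$ and $\U$ now belong to $F$. The seminorms $N_{ij}(e,e')=\|T_ie+T_je'\|$ are equi-Lipschitz, so their iterated limit is uniform on bounded sets. Hence the set
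\[
G_n=\{i:N_{ij}\in\mathcal N_n\text{ for $\U$-almost all }j\}
\]
belongs to $\U$. Pick $i_0\in G_0$. In round $n=0,1,\dots$, we proceed as follows.
\begin{enumerate}
\item Choose a finite set $\Phi_n$ of unit functionals on $X$ such that $\max_{\varphi\in\Phi_n}\langle\varphi,z\rangle\geq\|z\|/2$ on $V_n=T_{i_0}F+\dots+T_{i_n}F$.
\item Choose $i_{n+1}\in G_{n+1}$ such that $N_{i_ni_{n+1}}\in\mathcal N_n$ and all functionals on $X$ chosen so far vanish on $T_{i_{n+1}}F$. Almost every index has these properties.
\item Let $S_n(e,e')=T_{i_n}e+T_{i_{n+1}}e'$, and let $v_{n,k}',\zeta_{n,k}'$ be the norming pairs for $N_{i_ni_{n+1}}$. For $0\leq k<m$, set $v_{nm+k}=S_nv_{n,k}'$ and let $\xi_{nm+k}\in X^*$ be a norm-one extension of $\zeta_{n,k}'\circ S_n^{-1}$.
\end{enumerate}
Set $\hat p_{nm+k}=S_nz_k$ for $0\leq k\leq m$. This is consistent because $S_nz_m=T_{i_{n+1}}u=S_{n+1}z_0$. Our chain is
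\[
p_l=\hat p_0+v_0+\dots+v_{l-1}.
\]
By construction, $\xi_l$ norms $p_{l+1}-p_l$. The differences $p_l-\hat p_l$ are the partial sums of a series whose terms have norms summing to at most $4m\delta$. We call their limit $x^*$. In particular, $(p_l)$ is bounded.

Let $l=nm+k$ with $0\leq k<m$, and let $j\geq l+2$. Since $\xi_l$ vanishes on $T_{i_{n+2}}F,T_{i_{n+3}}F,\dots$, we have
\[
\langle\xi_l,\hat p_j\rangle=\langle\zeta_{n,k}',z\rangle,\qquad z=\begin{cases}z_{j-nm}&\text{if }j\leq(n+1)m,\\ (0,\alpha_{j-(n+1)m}\,u)&\text{if }(n+1)m<j\leq(n+2)m,\\ 0&\text{otherwise.}\end{cases}
\]
Thus $\langle\xi_l,p_j-p_{l+1}\rangle$ differs by $O(\delta)$ from one of the finitely many positive numbers in \eqref{eq cycle}, uniformly in $l$ and $j$. The same holds for $\langle\xi_l,x^*-p_{l+1}\rangle$, with $z=0$. Moreover, $\langle\xi_l,v_l\rangle=\|z_{k+1}-z_k\|+O(\delta)$. For small $\delta$, this proves \eqref{eq chain}.

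{\bf Step 6. The intersection.} Let $z\in\bigcap_kC_k$ and $\varphi\in\Phi_n$. Since $\langle\varphi,\hat p_j\rangle=0$ for large $j$, we have $\langle\varphi,p_j-x^*\rangle\to0$ and hence $\langle\varphi,z-x^*\rangle=0$. It follows that $\|z'\|\leq2\|z-x^*-z'\|$ for all $z'\in\bigcup_nV_n$. As $z-x^*$ lies in the closure of this union, $z=x^*$.
\end{proof}

If several minimizers are allowed, a single direction can be used infinitely often, and a cofinite subspace no longer determines the rate.

\begin{example}\label{example nonunique}
Let $X=\ell^2\times\R$ with the norm $\|(w,e)\|=\max\{\|w\|_2,\|w\|_\infty+|e|\}$. The hyperplane $\{e=0\}$ is a Hilbert space, so $s_\infty(X)=0$. We show that $X$ nevertheless contains a chain.

Split $\ell^2$ into coordinate planes $F_0,F_1,\dots$. In the Euclidean plane, set $x=\kappa(10,20)$ and $y=\kappa(9,21)$ with $\kappa=1/\sqrt{500}$. These vectors satisfy \eqref{eq P1} and \eqref{eq P3}. Form the polygon $z_0,\dots,z_m$ of Steps 3 and 4 and repeat it in each $F_n\oplus F_{n+1}$.

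Condition \eqref{eq P2} was needed only for the edge from $z_{m-2}$ to $z_{m-1}$. On this exceptional edge we also move $e$, from $0$ to $2\kappa$ for even $n$ and back for odd $n$. All other edges keep $e$ fixed and are normed by their Euclidean functionals, which ignore $e$.

For large $m$, the exceptional edge has norm $(b^*+2)\kappa$. It is normed by $(w,e)\mapsto-\omega+(-1)^ne$, where $\omega$ is the first coordinate of $w$ in $F_{n+1}$. At the end of the edge, $\omega=9b^*\kappa$. At the following vertices up to the start of the next exceptional edge, $\omega$ is smaller and $e$ is unchanged. At all later vertices and at the origin, $\omega=0$, which outweighs a change of $2\kappa$ in $e$.

Only finitely many distinct inequalities occur, so we obtain a chain with target $0$. By Lemma \ref{lemma function}, a convex function on $X$ with bounded sub-level sets and a minimizer has a gradient flow with $g(t)\geq c'/(1+t)$.
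\end{example}

\end{document}
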